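# Threshold equilibria select the direction of reflection for strategic customers in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markovian multiclass queue with $n$ servers is studied in the Halfin–Whitt regime under weighted serve-the-longest-queue scheduling. Customers see only the queue of their own class, and join or balk so as to minimize expected cost. When $m\ge2$ classes tie for the lowest first order threshold, first order analysis does not determine the direction of reflection of the diffusion limit. It is shown that finer incentives restrict this direction to a finite set. Among profiles with one time-independent threshold per class, the $\varepsilon_n$-Nash equilibria with high probability, for $\varepsilon_n=o(n^{-1/4})$, have exactly $2^m-1$ possible diffusion limits, all given explicitly. At accuracy $O(n^{-1/4})$, every direction supported on the tied classes occurs. Under a full support condition on the initial state, $m$ of the limits are attained by exact Nash equilibria. The proofs rest on a correction to Reiman's snapshot principle.

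## 1. Introduction

In Naor's model [13], a customer can compute the expected wait from the queue length alone. When several classes share the servers, the wait also depends on the decisions of later arrivals, and equilibria are much harder to find. Atar and Saha [2] approached this problem in the Halfin–Whitt regime [10]. They used Reiman's snapshot principle [15], which approximates a customer's wait by the length of its queue divided by the arrival rate of its class. They proved that acting on this prediction is an $\varepsilon$-Nash equilibrium with high probability (w.h.p.), for every fixed $\varepsilon>0$.

Under serve-the-longest-queue (SLQ), they also found the resulting diffusion limit, provided that one class has a strictly smallest threshold. In case of a tie they obtained only tightness. The difficulty is to tell which classes balk, because the shares of the classes in the balking form the direction of reflection. They showed in [3] that the difficulty is real. Moving the thresholds by $o(\sqrt n)$ can assign all the balking to any one of the tied classes. With two exactly equal buffers, so can the fine structure of the arrivals.

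In the game, however, the thresholds are chosen by the customers. This paper determines which directions they can choose. We assume Poisson arrivals, exponential service times, and strategies that depend only on the class and the observed queue length. Unlike [2], we use expected costs, so that exact equilibrium makes sense.

Consider threshold profiles that are equilibria w.h.p. to accuracy $o(n^{-1/4})$. We prove that their diffusion limits correspond one to one to the nonempty subsets $S$ of the tied classes. Under SLQ with $N$ classes and scaled arrival rates $\lambda_i$, the share of class $i\in S$ in the balking is
$$
\frac1N+\Big(1-\frac{|S|}{N}\Big)\frac{\sqrt{\lambda_i}}{\sum_{j\in S}\sqrt{\lambda_j}},
$$
and the other classes have share zero. These values do not depend on how the scheduler breaks ties. The exponent $1/4$ is sharp. We also compute the second order term of the equilibrium threshold, which is of order $n^{1/4}$ even when there is no tie.

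The reason is an effect that the snapshot principle does not see. During a wait that begins near the threshold, on the order of $n^{1/4}$ customers balk. Those of the waiting customer's own class lower the priority of its buffer and lengthen its wait. Those of other classes shorten it. Thus a class that does more of the balking has more reason to balk. The shares can be moved anywhere by changing the thresholds by $O(\log^2n)$, while they affect the wait by the equivalent of $n^{1/4}$ places in line. Indifference of the marginal customers therefore becomes an equation for the shares.

The closest works are [2,3]. Armony and Maglaras [1] earlier used the snapshot principle to model customer choice, and Bayraktar, Budhiraja and Cohen [4] construct approximate equilibria for strategic servers in heavy traffic. Weighted SLQ is a queue-ratio rule in the spirit of Gurvich and Whitt [8]. That follow-the-crowd incentives can produce multiple threshold equilibria goes back to Hassin and Haviv [11], whose mixed thresholds we use. For recent exact analyses of priority and on-off systems, see [5,16]. In mean field games, Nutz, San Martin and Tan [14] found the analogous phenomenon that only some limiting equilibria are limits of equilibria. To our knowledge, selection of a direction of reflection by equilibrium has not been shown before.

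Two ingredients of the proofs are borrowed. The Lyapunov function of Section 3 follows Eryilmaz and Srikant [6]. Counting the customers behind a tagged customer, as in Section 5, is the idea of the distributional form of Little's law [9].

We write $\mathbf e_i$ for the unit vectors, $1\cdot x=\sum_ix_i$, $\|f\|_t=\sup_{s\le t}\|f(s)\|$, and $\Rightarrow$ for convergence in distribution. The index $n$ is often suppressed.

Section 2 states the results. Section 3 proves state space collapse, and Section 4 analyzes the direction of reflection for given thresholds. Section 5 corrects the snapshot principle and proves the main results.

## 2. Model and Main Results

The $n$th system has $n$ identical servers and $N\ge2$ buffers, one for each class. Class-$i$ arrivals form a Poisson process $E_i$ with rate
$$\lambda_i^n=n\lambda_i+\sqrt n\hat\lambda_i+o(\sqrt n),\qquad \lambda_i>0.$$
Their service times are exponential with rate $\mu_i$. With $\rho_i=\lambda_i/\mu_i$, we assume $\sum_i\rho_i=1$. Put $\Lambda=\sum_i\lambda_i$ and $\Lambda^n=\sum_i\lambda_i^n$.

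Let $Q_i$ and $\Psi_i$ be the numbers of class-$i$ customers waiting and in service. The *state* is $(Q,\Psi)$. Set $X=Q+\Psi$ and $Z=1\cdot Q$. Let $D_i$ count the class-$i$ service completions and $R_i$ the class-$i$ customers who balk. The scaled processes are
$$
\hat X^n=n^{-1/2}(X-n\rho),\qquad \hat\Psi^n=n^{-1/2}(\Psi-n\rho),\qquad \hat R^n=n^{-1/2}R.
$$

Fix weights $a_i>0$ with $\sum_ia_i=1$. No server idles while a customer waits. A freed server takes the first customer in a buffer that maximizes $Q_i/a_i$. Ties are broken by any rule, possibly randomized, that depends only on $Q$. SLQ is the case $a_i=1/N$.

The arrivals, service times and initial state are independent, and
$$
\|Q(0)-aZ(0)\|+\|\hat\Psi^n(0)\|\le C\ \text{ a.s.},\qquad \hat\Psi^n(0)\Rightarrow X_0,\qquad \mathbb P(Q(0)\ne0)\le n^{-3}.\tag{2.1}
$$
The basic example is $Q(0)=0$.

We now describe the game. A class-$i$ customer pays $r_i$ for balking, and $h_i(\sqrt nW)$ for joining and waiting a time $W$. The function $h_i$ is $C^2$ and of at most polynomial growth, with $h_i(0)=0$ and $h_i'>0$ on $(0,\infty)$. We assume $r_i=h_i(t_i)$ for some $t_i>0$. Define
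$$
\theta_i=\lambda_it_i,\qquad \theta=\min_i\theta_i/a_i,\qquad I=\{i:\theta_i/a_i=\theta\}.
$$
Thus $\theta_i\sqrt n$ is the threshold used in [2], and $I$ is the set of tied classes.

A *profile* $p$ specifies the probability $p_i(q)$ that a class-$i$ customer joins on observing $Q_i=q$. Let $\bar q_i=\lceil a_iC_0\sqrt n\rceil$, where $a_iC_0\ge2t_i\max_j\mu_j$ for all $i$. In particular $C_0\ge2\theta$. Services are completed at rate at most $n\max_j\mu_j$. So, for large $n$, balking at $q\ge\bar q_i$ is strictly better than joining, whatever the others do. We therefore take $p_i(q)=0$ for $q\ge\bar q_i$, and assume $Q_i(0)\le\bar q_i$.

Let $J_i(x)$ be the expected cost of a class-$i$ customer who finds state $x$ and joins, when all later customers follow $p$. The players are the customers who arrive in a fixed interval $[0,T]$. They do not observe the clock. As the arrivals are Poisson, the law of a player's observation and the conditional cost of joining are
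$$
\nu_i(q)=\frac1T\int_0^T\mathbb P(Q_i(t)=q)\,dt,\qquad
w_i(q)=\frac1{T\nu_i(q)}\int_0^T\mathbb E\big[J_i(Q(t),\Psi(t));\,Q_i(t)=q\big]\,dt.
$$
An observation $(i,q)$ with $\nu_i(q)>0$ is *$\varepsilon$-stable* if
$$
p_i(q)>0\ \text{ implies }\ w_i(q)\le r_i+\varepsilon,\qquad
p_i(q)<1\ \text{ implies }\ w_i(q)\ge r_i-\varepsilon.
$$
A profile is an *exact Nash equilibrium* if all such observations are $0$-stable. By analogy with [2], a sequence of profiles is an *$\varepsilon_n$-Nash equilibrium w.h.p.* if, with probability tending to one, every player makes an $\varepsilon_n$-stable observation.

The *threshold profile* $k\in\prod_i[0,\bar q_i]$ is $p_i(q)=(k_i-q)^+\wedge1$. Its *level* is $K=\min_ik_i/a_i$.

To describe the limits, let $B$ be a Brownian motion with drift $\hat\lambda$ and covariance $\operatorname{diag}(2\lambda_i)$, independent of $X_0$. Let $b_i(x)=-\mu_i(x_i-a_i(1\cdot x)^+)$. For a probability vector $v$, consider
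$$
X^v=f-vL^v,\qquad f=X_0+B+\int_0^\cdot b(X^v(s))\,ds,\qquad L^v(t)=\sup_{s\le t}(1\cdot f(s)-\theta)^+.\tag{2.2}
$$
This is a diffusion in $\{1\cdot x\le\theta\}$, reflected in the direction $-v$. By Picard iteration and Gronwall's lemma, (2.2) has a unique solution, which is a Lipschitz function of the path $X_0+B$ on bounded time intervals. A sequence of profiles *has limit direction $v$* if $(\hat X^n,\hat R^n)\Rightarrow(X^v,vL^v)$.

For nonempty $S\subset I$, define
$$
\gamma_i=2\sqrt{\frac{\Lambda t_i}{\pi}},\qquad
\kappa_S=\frac{1-\sum_{j\in S}a_j}{\sum_{j\in S}a_j/\gamma_j},\qquad
v_i^S=a_i\Big(1+\frac{\kappa_S}{\gamma_i}\Big)1_{\{i\in S\}}.\tag{2.3}
$$
Then $v^S$ is a probability vector with support $S$.

**Theorem 2.1.**

*(i) Let a sequence of threshold profiles, with levels $K^n$, be an $\varepsilon_n$-Nash equilibrium w.h.p., where $\varepsilon_n=o(n^{-1/4})$. Then every subsequence has a further subsequence along which, for some nonempty $S\subset I$, the limit direction is $v^S$ and*
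$$
K^n=\theta\sqrt n-\kappa_Sn^{1/4}+o(n^{1/4}).\tag{2.4}
$$

*(ii) For every nonempty $S\subset I$, there are threshold profiles with limit direction $v^S$ that satisfy (2.4) and form an $\varepsilon_n$-Nash equilibrium w.h.p. with $\varepsilon_n=O(n^{-1/2}\log^4n)$.*

*(iii) For every probability vector $v$ supported in $I$, there are threshold profiles with limit direction $v$ that form an $\varepsilon_n$-Nash equilibrium w.h.p. with $\varepsilon_n=O(n^{-1/4})$.*

Different directions give different laws of $X^v$, as shown at the end of Section 4. Hence (i) and (ii) identify exactly $2^{|I|}-1$ limits. Up to the logarithm, the accuracy in (ii) is the cost of one extra place in line.

Exact equilibrium also involves beliefs at queue lengths that are almost never seen. To control these, we assume that every opening backlog has some small probability. That is, for some $A<\infty$ and all large $n$,
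$$
\mathbb P(Q_i(0)=q)\ge n^{-A}\qquad\text{for all } i \text{ and } 0\le q\le\bar q_i.\tag{2.5}
$$
This is compatible with (2.1). For example, with probability $n^{-3}$ take $Q_i(0)=\lfloor a_i\zeta\rfloor\wedge\bar q_i$, where $\zeta$ is uniform on $[0,2C_0\sqrt n]$.

**Theorem 2.2.** *Assume (2.5), and let $i\in I$. For all large $n$ there is an exact Nash equilibrium in which class $i$ switches from always joining to always balking within distance $\log^6n$ of*
$$
\theta_i\sqrt n-(1-a_i)\gamma_in^{1/4}.
$$
*W.h.p. no other class balks during $[0,T]$, and the limit direction is $\mathbf e_i$. In particular, if $|I|\ge2$, exact equilibria have more than one diffusion limit.*

**Remark 2.3.** *Ties can arise by design.* The weights that maximize $\theta$, the total scaled queue that customers tolerate, are $a_i=\theta_i/\sum_j\theta_j$. With these weights all classes tie, and there are $2^N-1$ limits.

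**Remark 2.4.** *The correction matters without ties.* The thresholds of [2] have level $\theta\sqrt n+O(1)$, while $\kappa_S>0$ unless $S$ contains every class. So unless all classes tie, these thresholds are not an $o(n^{-1/4})$-Nash equilibrium w.h.p.

**Remark 2.5.** *Scope.* Profiles that are not of threshold type are not classified here. For $|S|\ge2$, existence is proved at the accuracy in Theorem 2.1(ii), not at accuracy zero. The equilibria of Theorem 2.2 need not be threshold profiles.

## 3. State Space Collapse

Throughout, $n$ is large and $\ell=\log^2n$. The constants $c,C>0$, and those implicit in $O(\cdot)$, do not depend on $n$, the profile, or the starting state within the set specified. They may depend on fixed parameters such as $\eta$, $c_0$ and $t_0$ below. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, with the same uniformity. We allow states with $Q_i\le\bar q_i+1$, to make room for a deviating customer.

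Let $M_i(t)=E_i(t)-\lambda_i^nt-D_i(t)+\mu_i\int_0^t\Psi_i\,ds$. Then
$$
X_i(t)=X_i(0)+M_i(t)+\int_0^t(\lambda_i^n-\mu_i\Psi_i)\,ds-R_i(t).\tag{3.1}
$$
Let $M$ be any compensated process with jumps $\pm1$ occurring at rate $O(n)$, such as $M_i$. Bernstein's inequality gives
$$
\mathbb P(\|M\|_t>u)\le2\exp\big(-cu^2/(nt+u)\big).\tag{3.2}
$$

For a vector $y$ of queue lengths, write $z=1\cdot y$ and $d_i=y_i/a_i-z$. Define the seminorm $V$ by
$$
V(y)^2=\sum_ia_id_i^2=\sum_iy_i^2/a_i-z^2.
$$
Then $|y_i-a_iz|\le V(y)$. Let $G_\eta$ be the set of states with $V(Q)\le\eta\ell$ and $\max_i\hat\Psi_i\le\eta\ell$. By (2.1), the initial state lies in $G_1$.

We also use an auxiliary law $\tilde{\mathbb P}$. Under it, whenever all servers are busy, the service rates are multiplied by $\Lambda^n/(\mu\cdot\Psi)$. The total completion rate is then exactly $\Lambda^n$.

**Lemma 3.1.** *Fix $\eta$ and $t_0$. There is $\eta'$ such that the following hold for every profile and every starting state in $G_\eta$.*

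*(i) Under $\mathbb P$, w.o.p. the state stays in $G_{\eta'}$ on $[0,t_0]$. Under $\tilde{\mathbb P}$, w.o.p. $V(Q)\le\eta'\ell$ on $[0,t_0]$.*

*(ii) For $t\le t_0$, the relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $[0,t]$ is at most $Ct(1+\max_i\hat\Psi_i(0)^+)^2$.*

*Proof.* Put $\Theta(t)=\sqrt n(1+\max_i\hat\Psi_i(0)^+)+\max_i\|M_i\|_t$. Suppose $\Psi_i(t)>\lambda_i^n/\mu_i$, and let $[\sigma,t]$ be the maximal interval ending at $t$ on which this holds. Either $\sigma=0$ or $\Psi_i(\sigma)\le\lambda_i^n/\mu_i+1$. By (3.1),
$$
\Psi_i(t)\le X_i(t)\le\Psi_i(\sigma)+\bar q_i+1+2\|M_i\|_t.
$$
Hence $\Psi_i-\rho_in\le C\Theta$ at all times. When all servers are busy, these differences sum to zero. Therefore
$$
\mu\cdot\Psi-\Lambda^n\le C\Theta\ \text{ always},\qquad |\mu\cdot\Psi-\Lambda^n|\le C\Theta\ \text{ when }1\cdot\Psi=n.\tag{3.3}
$$
By (3.2), $\Theta(t_0)=O(\sqrt n\ell)$ w.o.p. This gives the bound on $\hat\Psi$ in (i).

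Suppose $Q\ne0$, and let $d^*=\max_id_i$. Since $\sum_ia_id_i=0$, we have $d^*\ge cV$, and $d_i\le0$ for at least one $i$. A joining class-$i$ customer changes $V^2$ by $2d_i+O(1)$. A service completion changes it by $-2d^*+O(1)$. So the generator $\mathcal L$ satisfies, for every profile,
$$
\mathcal LV^2\le2d^*\big(\Lambda^n-\min_i\lambda_i^n-\mu\cdot\Psi\big)+Cn\le-cnV+Cn,
$$
as long as $\max_i\hat\Psi_i=O(\ell)$. Under $\tilde{\mathbb P}$ the final bound holds with no condition on $\Psi$. The square root is concave and the jumps of $V$ are bounded. Hence there are constants $V_0,\alpha>0$ such that
$$
\mathcal LV\le-cn\ \text{ on }\{V\ge V_0\},\qquad \mathcal Le^{\alpha V}\le-cne^{\alpha V}+Cn.\tag{3.4}
$$
Stop when $V$ exceeds $\eta'\ell$ or, under $\mathbb P$, when the bound on $\hat\Psi$ fails. By (3.4), the probability of stopping for the first reason by time $t_0$ is at most $(e^{\alpha\eta\ell}+Cnt_0)e^{-\alpha\eta'\ell}$. This proves (i).

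With $u=\mu\cdot\Psi/\Lambda^n$, the relative entropy equals
$$
\mathbb E\int_0^t\Lambda^n(u\log u-u+1)1_{\{1\cdot\Psi=n\}}\,ds.
$$
Since $u\log u-u+1\le(u-1)^2$, (3.3) bounds it by $Ct\,\mathbb E\Theta(t_0)^2/n$. Doob's inequality gives (ii). ∎

**Lemma 3.2.** *Under (2.1), $\mathbb P(1\cdot R(T)\ge\sqrt n)\ge c$ for every profile.*

*Proof.* We have $1\cdot X-n\le Z\le C\sqrt n$. By (3.1) and (3.3), for $t\le T\wedge1$,
$$
1\cdot R(t)\ge1\cdot M(t)-C_1t\max_i\|M_i\|_t-C\sqrt n.
$$
Fix such a $t>0$ with $C_1t\le1/4$. Write $D_i=S_i(\int_0^\cdot\Psi_i\,ds)$, where the $S_i$ are Poisson processes with rates $\mu_i$, independent of each other and of the arrivals. For $u>1$, consider the event that, for all $i$,
$$
E_i(t)-\lambda_i^nt\ge u\sqrt n,\qquad \sup_{s\le t}|E_i(s)-\lambda_i^ns|\le2u\sqrt n,\qquad \sup_{s\le nt}|S_i(s)-\mu_is|\le\sqrt n.
$$
By Donsker's theorem its probability is bounded away from zero. On it, $1\cdot R(t)\ge(u/2-C)\sqrt n$. Take $u$ large. ∎

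We will also use an elementary comparison. Let $\zeta=f-U$, where $U$ is a nondecreasing step function with $U(0)=0$, and let $u_\pm$ be constants. Then
$$
\begin{aligned}
&U(t)\ge\sup_{s\le t}(f(s)-u_+)^+&&\text{if }\zeta\le u_+\text{ on }[0,t],\\
&U(t)\le\sup_{s\le t}(f(s)-u_-)^+&&\text{if }\zeta\ge u_-\text{ at every jump of }U\text{ in }[0,t].
\end{aligned}\tag{3.5}
$$
The first line follows from $U(t)\ge U(s)=f(s)-\zeta(s)$. For the second, evaluate $U=f-\zeta$ at its last jump.

## 4. The Direction of Reflection

Fix $c_0>0$ and a threshold profile $k$ with level $K\ge c_0\sqrt n$. Under $\tilde{\mathbb P}$, observe $Q$ at the arrivals and completions that occur while all servers are busy. At other times the buffers are empty and nobody balks.

This gives a Markov chain $(Y_l)_{l\ge0}$. With probability $\lambda_i^n/(2\Lambda^n)$, a step is a class-$i$ arrival, who joins or balks according to $k$. With probability $1/2$, it removes a waiting customer according to the scheduling rule, if there is one. The set $\mathcal Y=\{y\in\mathbb Z_+^N:y_i\le\lceil k_i\rceil+1\text{ for all }i\}$ is invariant. We write $\mathbf E_y$ for expectations of this chain, and $R(l)$ for its vector of balking counts after $l$ steps.

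Call $y\in\mathcal Y$ a *boundary state* if $y_i>k_i-1$ for some $i$. Balking occurs only in such states. Let $i_0$ be a class with $k_{i_0}=a_{i_0}K$. Since $y_{i_0}\le a_{i_0}K+2$ on $\mathcal Y$, and $k_i\ge a_iK$ for all $i$,
$$
z\le K+C(1+V)\ \text{ on }\mathcal Y,\qquad |z-K|\le C(1+V)\ \text{ at boundary states}.\tag{4.1}
$$

Let $y_i^0=\lfloor a_is\rfloor$, where $s=K-1/\min_ia_i$. This is not a boundary state. From any $y$, the chain can reach $y^0$ in $\|y-y^0\|_1$ steps, with probability at least $c^{\|y-y^0\|_1}$. Indeed, first let arrivals raise the coordinates that lie below $y^0$, and then use only completions. While $y\ge y^0$ and $y\ne y^0$, the buffer served has $y_i>a_is$, and hence $y_i>y_i^0$.

Let $\tau=\min\{l\ge1:Y_l=y^0\}$. It has finite mean because $\mathcal Y$ is finite.

**Lemma 4.1.** *For $y\in\mathcal Y$, we have $\mathbf E_y[1\cdot R(\tau)]\le C(1+V(y))$. Moreover,*
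$$
\mathbf E_{y^0}[1\cdot R(\tau)]\ge c,\qquad \mathbf E_{y^0}[(1\cdot R(\tau))^2]\le C,\qquad \mathbf E_{y^0}[R_i(\tau)]\le Ce^{-c(k_i/a_i-K)}.
$$

*Proof.* Put $\chi(z)=e^{-\beta|z-K|}$ and $F(y)=e^{\alpha V(y)}\chi(z)$. Define
$$
H(y)=\mathbf E_y[1\cdot R(\tau)],\qquad \Phi(y)=\mathbf E_y\sum_{l<\tau}F(Y_l).
$$
One step changes $\chi$ by a factor of at most $e^\beta$. For a small constant $\beta>0$, (3.4) and (4.1) therefore give
$$
\mathbf E_yF(Y_1)\le(1-c)F(y)+C\chi(z),\qquad F\ge ce^{\alpha V/2}\ \text{ at boundary states}.\tag{4.2}
$$
Summing the first inequality up to time $\tau$ gives
$$
\Phi(y)\le CF(y)+C\,\mathbf E_y\sum_{l<\tau}\chi(1\cdot Y_l).
$$

To bound the last sum, let $f(z)=\sum_{u\in\mathbb Z,\,u<z}(z-u)\chi(u)$. This function is nonnegative and increasing. Its increments are bounded, its second difference is $\chi$, and $f(1\cdot y^0)\le C$. The process $1\cdot Y$ moves as a simple symmetric random walk, except that balking cancels an upward step and downward steps from zero are cancelled. So the expected one-step increment of $f(1\cdot Y)$ is at least $\chi(z)/2$ minus $C$ times the probability of balking. Summing up to $\tau$, we get $\mathbf E_y\sum_{l<\tau}\chi(1\cdot Y_l)\le C(1+H(y))$. Thus
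$$
\Phi\le C(1+F+H).\tag{4.3}
$$

Fix $u>0$. By (4.1), a boundary state with $V\le u$ is within distance $C(1+u)$ of $y^0$. From it the chain hits $y^0$ within $C(1+u)$ steps with probability at least $c^{C(1+u)}$. So the expected number of visits to such states before $\tau$ is at most a constant $C_u$. Visits to the other boundary states are controlled by (4.2). Hence
$$
H\le C_u+Ce^{-\alpha u/2}\Phi.
$$
Taking $u$ large and using (4.3), we obtain
$$
H+\Phi\le C(1+F).\tag{4.4}
$$
By (3.4), the chain reaches $\{V\le V_0\}$ in at most $CV(y)$ expected steps, and $F\le C$ there. Together with (4.4), this gives $H\le C(1+V)$.

From $y^0$, a bounded number of consecutive class-$i_0$ arrivals forces one of them to balk. Thus $H(y^0)\ge c$.

The square $(1\cdot R(\tau))^2$ is the sum, over the balking steps, of one plus twice the number of later balking steps. Balking does not change the state, and $1+2H\le CF$ at boundary states by (4.2) and (4.4). So the second moment is at most $C\Phi(y^0)\le C$.

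Finally, by (4.1), class $i$ can balk only where $V\ge c(k_i/a_i-K)-C$. The last claim follows from (4.2) and $\Phi(y^0)\le C$. ∎

Define the vector of *shares*
$$
v(k)=\mathbf E_{y^0}[R(\tau)]\big/\mathbf E_{y^0}[1\cdot R(\tau)].
$$
By the renewal-reward theorem, it is the normalized vector of stationary balking rates. On the fixed set $\prod_i\{0,\dots,\bar q_i\}$, the chain has a unique stationary law, because $0$ is accessible from every state. Its transition probabilities are continuous in $k$. Hence $v(k)$ is continuous in $k$.

**Lemma 4.2.** *Fix a probability vector $v$ with support $S$, and let $\theta\sqrt n/2\le K\le\theta\sqrt n$. There is a threshold profile $k$ with level $K$ such that $k_j=\bar q_j$ for $j\notin S$ and $\|v(k)-v\|\le Ce^{-c\ell}$.*

*Proof.* For a probability vector $x$ on $S$, set
$$
k_i(x)=a_i\big(K+\ell(1-x_i/\max_jx_j)\big)\quad(i\in S),\qquad k_j(x)=\bar q_j\quad(j\notin S).
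$$
This profile has level $K$. By Lemma 4.1, $v_i(k(x))\le Ce^{-c\ell}$ if $i\notin S$ or $x_i=0$.

For $i\in S$, let $e_i(x)=(v_i-v_i(k(x)))^+$. By Brouwer's theorem, the map $x\mapsto(x+e(x))/(1+1\cdot e(x))$ has a fixed point. At that point $e=(1\cdot e)x$.

If $e=0$, then $v(k(x))=v$. Otherwise $e_i=0$ exactly when $x_i=0$. But $x_i=0$ implies $e_i\ge v_i-Ce^{-c\ell}>0$. So $e_i>0$ for all $i\in S$, and
$$
1\cdot e=1-\sum_{i\in S}v_i(k(x))\le Ce^{-c\ell}.
$$
The claim follows. ∎

**Proposition 4.3.** *If threshold profiles $k^n$ satisfy $K^n/\sqrt n\to\theta$ and $v(k^n)\to v$, then they have limit direction $v$.*

*Proof.* Fix $t_0$. Write $o_P(1)$ for processes that tend to zero in probability, uniformly on $[0,t_0]$.

*Step 1.* By Lemma 3.1 and (4.1), w.h.p. the following hold on $[0,t_0]$:
$$
Q=aZ+O(\ell),\qquad Z\le\theta\sqrt n+o(\sqrt n),\qquad Z\ge\theta\sqrt n-o(\sqrt n)\ \text{ whenever a customer balks}.\tag{4.5}
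$$
Let
$$
f^n(t)=\hat X^n(0)+n^{-1/2}M(t)+\hat\lambda t+\int_0^tb(\hat X^n)\,ds.
$$
Since $Z/\sqrt n=(1\cdot\hat X^n)^+$, relations (3.1), (3.5) and (4.5) give
$$
\hat X^n=f^n-\hat R^n+o_P(1),\qquad 1\cdot\hat R^n(t)=\sup_{s\le t}(1\cdot f^n(s)-\theta)^++o_P(1).\tag{4.6}
$$
By Gronwall's lemma, $\|\hat X^n\|_{t_0}$ and $\hat R^n(t_0)$ are tight. Thus $\Psi/n=\rho+o_P(1)$. The functional central limit theorem and a random time change now show that the processes $\hat X^n(0)+n^{-1/2}M(t)+\hat\lambda t$ converge in distribution to $X_0+B$. By (4.6) and the continuity of the solution of (2.2), it remains to prove
$$
\hat R^n=v\,(1\cdot\hat R^n)+o_P(1).\tag{4.7}
$$

*Step 2.* Work under $\tilde{\mathbb P}$ with $Q(0)=0$, and fix $u>0$. The cycles between visits of $Y$ to $y^0$ are i.i.d. By Lemma 4.1 and Chebyshev's inequality, w.h.p. the first $Cu\sqrt n$ cycles contain more than $u\sqrt n$ balking customers.

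The increment of $R-v(k^n)(1\cdot R)$ over a cycle has mean zero and bounded second moment. By Kolmogorov's inequality, the largest partial sum over these cycles is $O(n^{1/4})$ in probability. The largest balking count in any one of these cycles has the same bound. The count before the first visit to $y^0$ has bounded mean. Hence, for $\delta>0$, the events
$$
A_n=\big\{\text{for some }t\le t_0:\ 1\cdot\hat R^n(t)\le u,\ \|\hat R^n(t)-v\,(1\cdot\hat R^n(t))\|>\delta\big\}
$$
satisfy $\tilde{\mathbb P}(A_n)\to0$.

The entropy inequality [12, Appendix 1] states that
$$\mathbb P(A)\le\frac{\mathcal H+\log2}{\log(1+1/\tilde{\mathbb P}(A))},$$
where $\mathcal H$ is the relative entropy. By Lemma 3.1(ii) and (2.1), $\mathcal H\le C$. So $\mathbb P(A_n)\to0$, and tightness of $\hat R^n(t_0)$ gives (4.7). ∎

By Lemmas 3.2 and 4.2 and this proposition, $\mathbb EL^v(T)>0$ for every $v$. Taking expectations in (2.2) shows that the law of $X^v$ determines $v\,\mathbb EL^v(T)$, and hence $v$.

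## 5. A Corrected Snapshot Principle and Proof of Main Results

Tag a class-$i$ customer who finds a state $x$ with $Q_i=q$ and $Z=z$, and joins. Measure time from this arrival, and let $W$ be the wait. Define
$$
\Delta=R_i(W)-a_i\,1\cdot R(W),\qquad g_i(q,u)=\mathbb E\Big(\sqrt{2\Lambda q/\lambda_i}\,|\mathcal N|-u\Big)^+,
$$
where $\mathcal N$ is standard normal. The function $g_i$ is increasing in $q$, and it is decreasing and $1$-Lipschitz in $u$. Also
$$
g_i(q,0)=\gamma_i\sqrt{q/\theta_i}.\tag{5.1}
$$
We extend $h_i$ to a $C^2$ function on $\mathbb R$.

**Lemma 5.1.** *Fix $\eta,c_0>0$, and let $p$ be any profile.*

*(i) $J_i\le n^C$ everywhere, and $J_i\le C$ on $G_\eta$.*

*(ii) Suppose that each class $j$ always joins at queue lengths up to $a_jK_--1$. Let $x\in G_\eta$ satisfy $z\le K_-+n^{1/4}$. Then $\tilde{\mathbb E}\Delta=O(n^{1/4}\ell)$ and*
$$
J_i(x)=h_i\Big(\frac{q+\tilde{\mathbb E}\Delta}{\lambda_i\sqrt n}\Big)+O(n^{-1/2}\ell^2).\tag{5.2}
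$$

*(iii) If in addition $q\ge c_0\sqrt n$, then*
$$\tilde{\mathbb E}[1\cdot R(W)]\le g_i(q,K_--z)+O(\ell).$$
*If moreover $Z\le K_++O(\ell)$ on $[0,W]$ w.o.p. under $\tilde{\mathbb P}$, then*
$$\tilde{\mathbb E}[1\cdot R(W)]\ge g_i(q,K_+-z)-O(\ell).$$

*Proof.* If a server is idle, then $q=W=\Delta=0$ and there is nothing to prove. Otherwise all servers are busy on $[0,W]$. Put $\xi=1\cdot E-1\cdot D$. For $t\le W$,
$$
Z(t)=z+1+\xi(t)-1\cdot R(t),\qquad E_i(t)-R_i(t)\le Q_i(t).\tag{5.3}
$$
The second relation holds because later class-$i$ joiners are still behind the tagged customer, and it is an equality at $t=W$. In particular,
$$
E_i(t)\le z+1+\xi(t),\qquad t\le W.\tag{5.4}
$$
Under $\tilde{\mathbb P}$, continue $1\cdot D$ after time $W$ as a Poisson process with rate $\Lambda^n$. Then $\xi$ is a simple symmetric random walk with jump rate $2\Lambda^n$.

*Step 1: moments.* We show that each moment of $W$ is bounded, uniformly in $n$ and $x$, under both laws. Under $\tilde{\mathbb P}$ this follows from (5.4), since $\xi-E_i$ is a random walk with drift $-\lambda_i^n$.

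Under $\mathbb P$, consider the sum of the mean service times of all customers in the system, omitting those behind the tagged customer in buffer $i$. This sum lies in $[0,Cn]$. Until time $W$, its drift is at most
$$\sum_{j\ne i}\lambda_j^n/\mu_j-n\le-\rho_in/2.$$
So the expected remaining wait is at most $C$ from every state and position in line. The Markov property then gives geometric tails.

It follows that $J_i\le n^C$. By the Cauchy–Schwarz inequality, we may also discard the complement of any w.o.p. event in the expectations below.

*Step 2: concentration.* Let $t_*=C_1/\sqrt n$. By Lemma 3.1 and (3.2), under either law, w.o.p. on $[0,W\wedge t_*]$,
$$
V(Q)=O(\ell),\qquad |E_i(t)-\lambda_i^nt|\le n^{1/4}\ell,\qquad |\xi(t)|\le n^{1/4}\ell.
$$
Under $\mathbb P$ we used here that the compensator of $\xi$ is $O(\ell)$ on this interval, by (3.3). Now (5.4) gives $\lambda_i^n(W\wedge t_*)\le z+1+2n^{1/4}\ell$. Since $z=O(\sqrt n)$, taking $C_1$ large yields $W<t_*$ w.o.p. This completes (i).

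Under the hypotheses of (ii), w.o.p. balking occurs only when $Z\ge K_--O(\ell)$. By (3.5),
$$
1\cdot R(W)\le\sup_{t\le W}(\xi(t)+z-K_-)^++O(\ell)=O(n^{1/4}\ell).\tag{5.5}
$$
Use $Q_i=a_iZ+O(\ell)$ at times $0$ and $W$ in (5.3). This gives
$$
E_i(W)=q+a_i\xi(W)+\Delta+O(\ell).\tag{5.6}
$$
Consequently, w.o.p. under both laws,
$$
\lambda_i^nW=q+O(n^{1/4}\ell).\tag{5.7}
$$

*Step 3: the expected cost.* Under $\tilde{\mathbb P}$, optional stopping in (5.6) gives
$$\lambda_i^n\tilde{\mathbb E}W=q+\tilde{\mathbb E}\Delta+O(\ell).$$
By (5.7), $\sqrt nW$ is within $O(n^{-1/4}\ell)$ of its mean w.o.p. Taylor expansion about the mean yields (5.2), with $\tilde{\mathbb E}h_i(\sqrt nW)$ on the left side.

To return to $\mathbb P$, consider $h_i(\sqrt nW)-h_i(q/(\lambda_i\sqrt n))$, set to zero unless $W<t_*$ and (5.7) holds. This variable is $O(n^{-1/4}\ell)$ and is determined by the path on $[0,t_*]$. By Lemma 3.1(ii) and Pinsker's inequality, the total variation distance between the two laws on $[0,t_*]$ is $O(n^{-1/4}\ell)$. So the two expectations differ by $O(n^{-1/2}\ell^2)$. This proves (ii).

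*Step 4: the expected number who balk.* By (5.7), w.o.p. $t_-\le W\le t_+$, where $t_\pm=(q\pm Cn^{1/4}\ell)/\lambda_i^n$. By the reflection principle, $\max_{[0,t]}\xi$ lies stochastically between $|\xi(t)|-1$ and $|\xi(t)|$.

A sum of i.i.d. centered variables $\zeta_l$ is within Wasserstein distance $\mathbb E|\zeta_1|^3/\mathbb E\zeta_1^2$ of the centered normal law with the same variance [7]. Splitting $[0,t]$ into short intervals shows that this distance is $O(1)$ for $\xi(t)$. For $q\ge c_0\sqrt n$, the standard deviation of $\xi(t_\pm)$ is $\sqrt{2\Lambda q/\lambda_i}+O(\ell)$. Hence, uniformly in $u$,
$$
\tilde{\mathbb E}\sup_{t\le W}(\xi(t)-u)^+=g_i(q,u)+O(\ell).
$$
Now (iii) follows from (5.5) and the first line of (3.5). ∎

**Proposition 5.2** (corrected snapshot principle). *Let $k$ be a threshold profile with level $K$, and let $\nu_i(q)\ge n^{-2}$. Then $q\le a_iK+O(\ell)$ and*
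$$
w_i(q)=h_i\Big(\frac{q}{\lambda_i\sqrt n}\Big)+O(n^{-1/4}\ell).\tag{5.8}
$$
*If also $q\ge c_0\sqrt n$, then*
$$
w_i(q)=h_i\Big(\frac{q+(v_i(k)-a_i)\,g_i(q,K-q/a_i)}{\lambda_i\sqrt n}\Big)+O(n^{-1/2}\ell^2).\tag{5.9}
$$

*Proof.* Choose $\eta$ so that the state stays in $G_\eta$ on $[0,T]$ w.o.p. If $Q(0)=0$, then $Q_j\le\lceil k_j\rceil$ for all $j$ at all times. By (2.1) and Lemma 5.1(i), $w_i(q)$ is within $O(1/n)$ of an average of $J_i(x)$ over states $x\in G_\eta$ that satisfy these bounds and have $Q_i=q$. For such states,
$$
z=q/a_i+O(\ell)\le K+O(\ell).
$$
So Lemma 5.1 applies with $K_-=K_+=K$. It gives (5.8), and, for $q\ge c_0\sqrt n$,
$$
\tilde{\mathbb E}[1\cdot R(W)]=g_i(q,K-q/a_i)+O(\ell).
$$

In the latter case $K\ge c\sqrt n$, so Section 4 applies. Define
$$\varphi(y)=\mathbf E_y[R_i(\tau)-v_i(k)\,1\cdot R(\tau)].$$
By Lemma 4.1, $|\varphi|\le C(1+V)$. By the definition of $v(k)$, $\varphi(y^0)=0$. Conditioning on the first step therefore shows that
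$$\varphi(Y_l)+R_i(l)-v_i(k)\,1\cdot R(l)$$
is a martingale. Start the chain from the queue vector just after the tagged customer joins, which lies in $\mathcal Y$. Stop it at the step when this customer enters service, which is an integrable stopping time. We get
$$
\tilde{\mathbb E}[R_i(W)-v_i(k)\,1\cdot R(W)]=\varphi(Q(0))-\tilde{\mathbb E}\varphi(Q(W))=O(\ell).
$$
Thus $\tilde{\mathbb E}\Delta=(v_i(k)-a_i)g_i(q,K-q/a_i)+O(\ell)$, and (5.2) gives (5.9). ∎

*Proof of Theorem 2.1.* (i) We pass to subsequences without relabeling. Call a sequence of observations $(i,q^n)$ *typical* if the probability that some player makes it is bounded away from zero. A typical observation is $\varepsilon_n$-stable for large $n$. It also satisfies $\nu_i(q^n)\ge c/n$, because the expected number of players who make it is $\lambda_i^nT\nu_i(q^n)$. So Proposition 5.2 applies to it.

Suppose that class $j$ balks in $[0,T]$ with probability bounded away from zero. When $Q(0)=0$, it can balk only at $\lfloor k_j\rfloor$ or $\lceil k_j\rceil$. Along a subsequence, there is therefore a typical observation $(j,q^n)$ with
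$$
p_j(q^n)<1,\qquad q^n=a_jK^n+O(\ell).\tag{5.10}
$$
Stability and (5.8) give
$$
\liminf K^n/\sqrt n\ge\theta_j/a_j\ge\theta.\tag{5.11}
$$
By Lemma 3.2, such a class exists along a subsequence.

When a customer balks, w.o.p. $Z\ge K^n-O(\ell)$, and so $Q_i\ge a_iK^n-O(\ell)$ for every $i$. Queues start from zero w.h.p. and rise by unit steps. Hence, for a large constant $C_2$ and every $i$, the observation
$$
\big(i,\lfloor a_iK^n-C_2\ell\rfloor\big)\tag{5.12}
$$
is typical, and customers who make it join. Taking $i\in I$ and using (5.8) gives $\limsup K^n/\sqrt n\le\theta$. Thus $K^n/\sqrt n\to\theta$.

We may assume $v(k^n)\to v$. By Proposition 4.3, the limit direction is $v$. Let $S$ be its support. By Lemma 3.2 and (4.7), every $j\in S$ balks with probability bounded away from zero. So (5.10) and (5.11) apply to every $j\in S$. In particular, $S\subset I$.

Write $K^n=\theta\sqrt n-\kappa_nn^{1/4}$, and let $i\in S$. At both observations (5.10) and (5.12), formulas (5.1) and (5.9) give
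$$
w_i=h_i\Big(t_i+\frac{(v_i-a_i)\gamma_i-a_i\kappa_n+o(1)}{\lambda_in^{1/4}}\Big)+o(n^{-1/4}).
$$
By stability, this is at least $r_i-\varepsilon_n$ at the first observation and at most $r_i+\varepsilon_n$ at the second. Since $h_i'(t_i)>0$ and $\varepsilon_n=o(n^{-1/4})$,
$$
a_i\kappa_n\to(v_i-a_i)\gamma_i,\qquad i\in S.
$$
So $\kappa_n$ has a finite limit $\kappa$, and $v_i=a_i(1+\kappa/\gamma_i)$ on $S$. Summing over $S$ gives $\kappa=\kappa_S$, and then $v=v^S$.

(ii) Apply Lemma 4.2 with $v=v^S$ and $K=\theta\sqrt n-\kappa_Sn^{1/4}$. By Proposition 4.3, the limit direction is $v^S$. The expected number of players who make an observation with $\nu_i(q)<n^{-2}$ is $O(n^{-1/2})$. It thus suffices to check stability when $\nu_i(q)\ge n^{-2}$, in which case $q\le a_iK+O(\ell)$.

If $q\le a_i\theta\sqrt n/2$, the customer joins, and $w_i(q)<r_i$ by (5.8). For larger $q$, let $\omega_i(q)$ be the numerator in (5.9).

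If $i\notin S$, the customer joins. Since $v_i(k)<a_i$, we have $\omega_i(q)\le q\le\theta_i\sqrt n+O(\ell)$.

If $i\in S$, then $v_i^S\ge a_i$, and $g_i(q,K-q/a_i)$ increases in $q$. By (5.1) and (2.3),
$$
\omega_i(q)\le a_iK+(v_i^S-a_i)\gamma_in^{1/4}+O(\ell)=\theta_i\sqrt n+O(\ell).
$$
Balking requires $q>a_iK-1$, and then equality holds up to $O(\ell)$.

In every case the observation is $O(n^{-1/2}\ell^2)$-stable.

(iii) Apply Lemma 4.2 with the given $v$ and $K=\theta\sqrt n$, and argue as in (ii). Now $\omega_i(q)=q+O(n^{1/4})$ and $q\le\theta_i\sqrt n+O(\ell)$. Balking occurs only for $i\in I$ and $q=\theta_i\sqrt n+O(\ell)$. So every observation with $\nu_i(q)\ge n^{-2}$ is $O(n^{-1/4})$-stable. ∎

*Proof of Theorem 2.2.* Put $K_\pm=\theta\sqrt n-\kappa_{\{i\}}n^{1/4}\pm\ell^3$, and note that $a_i\kappa_{\{i\}}=(1-a_i)\gamma_i>0$. Let $\mathcal P$ be the compact convex set of profiles that satisfy

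- (a) $p_i(q)=1$ for $q<a_iK_-$;
- (b) $p_i(q)=0$ for $q\ge q^*:=\lceil a_iK_+\rceil$;
- (c) $p_j(q)=1$ for $j\ne i$ and $q<a_j(K_++\ell^3)$.

The state space is finite and waiting times have uniformly bounded moments. So $\nu_j(q)(w_j(q)-r_j)$ is continuous in $p$. Map $p\in\mathcal P$ to the set of $p'\in\mathcal P$ that minimize
$$\sum_{j,q}p'_j(q)\,\nu_j(q)\,(w_j(q)-r_j).$$
By Kakutani's theorem this correspondence has a fixed point. At the fixed point, every observation not covered by (a)–(c) is $0$-stable.

We claim that, for each fixed $\eta$ and in every state of $G_\eta$, the action prescribed by (a)–(c) is better than the other action by at least $cn^{-1/2}\ell^3$. For class $j$ and $q\le a_j\theta\sqrt n/2$, this follows from Lemma 5.1(ii). We consider larger $q$.

*Case (a).* Here $z\le K_-+O(\ell)$ and $\Delta\le(1-a_i)\,1\cdot R(W)$. By Lemma 5.1(iii) and (5.1),
$$
q+\tilde{\mathbb E}\Delta\le a_iK_-+(1-a_i)\gamma_in^{1/4}+O(\ell)=\theta_i\sqrt n-a_i\ell^3+O(\ell).
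$$
The claim follows from (5.2).

*Case (b).* First let $q=q^*$. Then $z=K_++O(\ell)$, and $Q_i\le q^*+1$ throughout the wait. So w.o.p. $Z\le K_++O(\ell)$, and by (c) no other class balks. Thus w.o.p. $\Delta=(1-a_i)\,1\cdot R(W)$, and Lemma 5.1(iii) gives
$$
q+\tilde{\mathbb E}\Delta\ge\theta_i\sqrt n+a_i\ell^3-O(\ell).
$$
Again (5.2) gives the claim.

Now let $q>q^*$. Nobody joins behind the tagged customer until $Q_i$ falls to $q^*+1$. At that time, w.o.p., the customer is in the position of one who has just joined at $q^*$ in a state of $G_{\eta'}$, for a constant $\eta'$. The claim follows from the strong Markov property and the monotonicity of $h_i$.

*Case (c).* Tag a customer of class $j\ne i$. Here $z\le K_++O(\ell^3)$. Work under $\tilde{\mathbb P}$. Let $\sigma$ be the first time that $Q_i\le q^*$, and put $s=\ell^4/n$. If $\sigma\wedge W>s$, then all class-$i$ arrivals up to time $s$ balk. By (3.2) and (5.3), w.o.p. this implies
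$$
Z(s)\le z+1+\xi(s)-E_i(s)\le K_++O(\ell^3)-c\ell^4.
$$
But $Q_i(s)>q^*$ forces $Z(s)\ge K_+-O(\ell)$ w.o.p. Hence $\sigma\wedge W\le s$ w.o.p.

After time $\sigma$ we have $Q_i\le q^*$. So w.o.p. $Q_j\le a_jK_++O(\ell)$ for the rest of the wait, and class $j$ does not balk. Therefore $\Delta\le R_j(W)\le E_j(s)$ w.o.p., and
$$
q+\tilde{\mathbb E}\Delta\le a_jK_++O(\ell^4)\le\theta_j\sqrt n-cn^{1/4}.
$$
By (5.2), this completes the proof of the claim.

The initial state persists for a time of order at least $1/n$ with probability bounded below. So (2.5) gives $\nu_j(q)\ge cn^{-A-1}$ for all $j$ and $q\le\bar q_j$. By Lemmas 3.1 and 5.1(i), every $w_j(q)$ is then within $O(1/n)$ of an average of $J_j$ over states of $G_\eta$ with $Q_j=q$, for a suitable $\eta$. By the claim, the observations covered by (a)–(c) are $0$-stable too. Hence the fixed point is an exact Nash equilibrium.

Finally, if $Q(0)=0$, then $Q_i\le q^*$ at all times. By Lemma 3.1, on each bounded time interval, w.h.p. only class $i$ balks and (4.5) holds. Thus (4.7) holds with $v=\mathbf e_i$. Step 1 of the proof of Proposition 4.3 uses only (4.5) and (4.7), and so gives limit direction $\mathbf e_i$. ∎
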